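# Coherent Bayes risk without translation invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Embrechts, Mao, Wang and Wang proved that a coherent risk measure which is the minimum of an expected loss must be a mixture of the mean and an Expected Shortfall (ES), provided that the minimizer is one-dimensional and translation invariant. They left open what happens without these assumptions. We settle the one-dimensional problem on every space $\mathcal L^p$, $1\le p\le\infty$, for Borel losses with finite expectations and an interval of minimizers. Call two distributions tied if the risk measure is affine on the segment joining them. A law-invariant coherent risk measure has such a representation if and only if it is a mixture of the mean and an ES, or it is mixture concave, is dominated by an ES, and has transitive ties. Outside the first class, distinct location-scale transforms of a continuous distribution never share a minimizer. Hence positive homogeneity of the minimizer, or lower semicontinuity of the loss, can replace translation invariance in the characterization of ES. For coherent Choquet risk measures and convex sets of minimizers, we also solve the problem in every dimension, with and without translation invariance.

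**Keywords:** Bayes risk, Expected Shortfall, mixture concavity, spectral risk measures, elicitation complexity

## 1 Introduction

The Expected Shortfall (ES) owes much of its tractability to the formula of Rockafellar and Uryasev (2002), which writes it as a minimal expected loss with the Value-at-Risk (VaR) as minimizer. Embrechts et al. (2021) asked which other coherent risk measures arise in this way. They studied *Bayes pairs*

$$\mathcal S(X)=\operatorname*{arg\,min}_{x\in\mathbb R^d}\mathbb E[L(x,X)],\qquad \mathcal R(X)=\min_{x\in\mathbb R^d}\mathbb E[L(x,X)],\tag{1}$$

where $d=1$, the loss $L$ is Borel, and the estimator $\mathcal S$ is interval-valued. Their Theorem 2 states that if $\mathcal S$ is translation invariant and $\mathcal R$ is coherent, then $\mathcal R$ is a mixture of the mean and one ES. Their concluding section poses two problems: to characterize the coherent $\mathcal R$ when translation invariance is dropped, and to do so when $\mathcal S$ is multi-dimensional. (We use the numbering of the version dated March 21, 2021.)

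Translation invariance is the starting point of their proof, since it reduces $L$ to the form $x+v(y-x)$. Without it, one real number can encode a whole distribution, as Frongillo and Kash (2021) point out, and one might expect little structure to survive. It turns out that the requirement of an *interval* of minimizers is itself a strong restriction. For example, it excludes the average of two ES at different levels, although it admits an average over a continuum of levels.

Our main result, Theorem 1, solves the first problem on $\mathcal L^p$, assuming only that expected losses are finite. The coherent risk measures in Bayes pairs form two classes, which have only the mean in common. One consists of the mixtures of the mean and an ES. The other is described by three conditions on $\mathcal R$ alone, and all its members except the mean have only very irregular estimators. As a consequence, Theorem 2 obtains the conclusion of Embrechts et al. (2021) from a single overlap between $\mathcal S(Y)$ and $\mathcal S(aY+b)$, where $Y$ is bounded with a continuous distribution. It also obtains it from positive homogeneity of $\mathcal S$, or from lower semicontinuity of $L$ in $x$.

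Theorem 3 solves the second problem for coherent Choquet risk measures, when the sets of minimizers are convex. The smallest possible dimension is determined by the support of the Kusuoka measure. If no shape is imposed on the sets of minimizers, Proposition 2 answers both problems for all coherent risk measures.

The characterization of Embrechts et al. (2021) is close to that of coherent optimized certainty equivalents by Ben-Tal and Teboulle (2007). Blier-Wong et al. (2026) recently axiomatized optimized certainty equivalents and derived another characterization of mixtures of the mean and an ES. In our terms, their main axiom says that *every* two losses become tied after a suitable cash transfer. This follows from translation invariance of $\mathcal S$, and it fails in our second class, except for the mean. Representations of risk measures as infima of expected losses appear in Acerbi and Simonetti (2002), Pichler (2012) and Bonalli et al. (2025), and mixture concavity is studied by Acciaio and Svindland (2013) and Lacker (2018). Fissler and Ziegel (2016) elicit finite mixtures of ES jointly with quantiles. Frongillo and Kash (2021) and Jia (2026) prove lower bounds on elicitation complexity under identifiability or regularity assumptions. Our first two lower bounds in Theorem 3 need neither, as they exploit the non-uniqueness of minimizers.

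## 2 Bayes pairs and ties

### 2.1 Risk measures

We work on an atomless probability space. The domain of risk measures is $\mathcal X=\mathcal L^p$ for a fixed $p\in[1,\infty]$, except in Theorem 2 and Lemma 1, which allow more general spaces. Let $\mathcal M$ be the set of distributions of elements of $\mathcal X$, identified with their distribution functions. For a law-invariant mapping we write $\mathcal R(X)$ and $\mathcal R(F)$ interchangeably when $X$ has distribution $F$.

A risk measure $\mathcal R:\mathcal X\to\mathbb R$ is *monetary* if it is increasing and $\mathcal R(X+c)=\mathcal R(X)+c$ for $c\in\mathbb R$. A monetary risk measure is *coherent* if it is convex and positively homogeneous, and *Choquet* if it is additive over comonotonic random variables. A law-invariant $\mathcal R$ is *mixture concave* if it is concave on $\mathcal M$.

For $\alpha\in(0,1)$, let $\mathrm{VaR}_\alpha(X)=[\mathrm{VaR}^-_\alpha(X),\mathrm{VaR}^+_\alpha(X)]$ be the interval of $\alpha$-quantiles. Put $\mathrm{ES}_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1\mathrm{VaR}^-_u(X)\,\mathrm du$ and $\mathrm{ES}_0=\mathbb E$. By Rockafellar and Uryasev (2002), the pair $(\mathrm{VaR}_\alpha,\mathrm{ES}_\alpha)$ satisfies (1) with

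$$L_\alpha(x,y)=x+\frac{(y-x)_+}{1-\alpha}.\tag{2}$$

An *ES/$\mathbb E$-mixture* is a risk measure $\mathrm{ES}^\lambda_\alpha=\lambda\mathrm{ES}_\alpha+(1-\lambda)\mathbb E$ with $\alpha\in(0,1)$ and $\lambda\in[0,1]$. We call $\mathcal R$ *ES-dominated* if $\mathcal R\le\mathrm{ES}_\alpha$ for some $\alpha\in(0,1)$. A coherent ES-dominated risk measure satisfies

$$|\mathcal R(X)-\mathcal R(Y)|\le K\,\mathbb E|X-Y|,\qquad K=1/(1-\alpha).\tag{3}$$

### 2.2 Bayes pairs

**Definition 1.** A *loss function* of dimension $d$ is a Borel function $L:\mathbb R^d\times\mathbb R\to\mathbb R$ such that $L(x,X)$ is integrable for all $x\in\mathbb R^d$ and $X\in\mathcal X$. It *generates* $(\mathcal S,\mathcal R)$ if (1) holds, with the minimum attained, for all $X\in\mathcal X$. If, in addition, every $\mathcal S(X)$ is convex, then $(\mathcal S,\mathcal R)$ is a *Bayes pair of dimension $d$*. The estimator $\mathcal S$ is *translation invariant* if $\mathcal S(X+c)=\mathcal S(X)+c\mathbf 1$ for all $X$ and $c$, where $\mathbf 1=(1,\dots,1)$.

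For $d=1$ this is the notion of Embrechts et al. (2021), with integrability made explicit. They require closed intervals. Our necessary conditions do not use closedness, and all Bayes pairs that we construct have closed sets of minimizers.

### 2.3 Ties

**Definition 2.** Let $\mathcal R$ be law invariant. Two distributions $F,G\in\mathcal M$ are *tied*, written $F\sim G$, if

$$\mathcal R\Big(\frac{F+G}2\Big)=\frac{\mathcal R(F)+\mathcal R(G)}2 .$$

Random variables are tied if their distributions are. We say that $\mathcal R$ has *transitive ties* if $\sim$ is transitive, and hence an equivalence relation.

For a mixture concave $\mathcal R$, a tie means that $\mathcal R$ is affine between $F$ and $G$, so that choosing one of the two models at random costs no additional capital. For a coherent $\mathcal R$, translation invariance and positive homogeneity give

$$X\sim Y\iff aX+b\sim aY+b,\qquad a>0,\ b\in\mathbb R.\tag{4}$$

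A Borel function $\ell:\mathbb R\to\mathbb R$ is a *majorant* of $\mathcal R$ if $\int\ell\,\mathrm dF$ is finite and at least $\mathcal R(F)$ for every $F\in\mathcal M$. It is *optimal for $F$* if $\int\ell\,\mathrm dF=\mathcal R(F)$. A family of majorants is *supporting* if it contains an optimal majorant for every $F$. If $L$ generates $(\mathcal S,\mathcal R)$, then the functions $L(x,\cdot)$ form a supporting family.

The next observation is standard; compare Frongillo and Kash (2021, Lemma 8). For $F_1,\dots,F_m\in\mathcal M$ with average $H$, put $J(F_1,\dots,F_m)=\mathcal R(H)-\frac1m\sum_i\mathcal R(F_i)$.

**Proposition 1.** *Suppose that $\mathcal R$ has a supporting family $\mathcal A$. Then $\mathcal R$ is mixture concave, and $J(F_1,\dots,F_m)=0$ if and only if some member of $\mathcal A$ is optimal for all $F_i$. In that case, a majorant is optimal for $H$ if and only if it is optimal for all $F_i$. In particular, if a loss function generates $(\mathcal S,\mathcal R)$, then*

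$$F\sim G\iff\mathcal S(F)\cap\mathcal S(G)\ne\emptyset.\tag{5}$$

*Proof.* As a minimum of affine functions of $F$, the risk measure is concave, so $J\ge0$. For a majorant $\ell$, the gap $\Delta(F)=\int\ell\,\mathrm dF-\mathcal R(F)$ is nonnegative, and

$$\Delta(H)+J(F_1,\dots,F_m)=\frac1m\sum_i\Delta(F_i).$$

All claims follow from this identity, since some member of $\mathcal A$ has $\Delta(H)=0$. $\square$

As a benchmark, we first drop all requirements on the shape of $\mathcal S$. The proof, in Appendix A.1, rests on the classical construction of losses from supergradients (see Gneiting and Raftery (2007)).

**Proposition 2.** *A law-invariant coherent risk measure $\mathcal R$ is generated by some loss function if and only if it is mixture concave and ES-dominated. In that case one can take $d=1$, and one can also take $d=2$ with a translation-invariant $\mathcal S$. The sets $\mathcal S(X)$ are not required to be convex here.*

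## 3 Characterizing coherent risk measures in Bayes pairs

All Bayes pairs in this section have dimension one.

**Theorem 1.** *Let $\mathcal R$ be a law-invariant coherent risk measure on $\mathcal L^p$, $1\le p\le\infty$. Then $\mathcal R$ belongs to a Bayes pair if and only if one of the following holds:*

*(a) $\mathcal R$ is an ES/$\mathbb E$-mixture;*

*(b) $\mathcal R$ is mixture concave, is ES-dominated, and has transitive ties.*

*Condition (b) holds if and only if $\mathcal R$ belongs to a Bayes pair with a single-valued estimator, and only the mean satisfies both (a) and (b).*

*If $(\mathcal S,\mathcal R)$ is a Bayes pair and (a) fails, then for every $Y\in\mathcal L^p$ with a continuous distribution, the intervals*

$$\mathcal S(aY+b),\qquad a>0,\ b\in\mathbb R,\tag{6}$$

*are pairwise disjoint.*

*Proof.* The details are in Appendix A.2; we outline the argument. Suppose that $(\mathcal S,\mathcal R)$ is a Bayes pair and (a) fails. By convex duality, Lemma 5 shows that for $Y$ with a continuous distribution, the set $\{(a,b):Y\sim aY+b\}$ is relatively compact in the half-plane $a>0$.

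If ties were not transitive, Lemma 6 would produce a $Y$ for which this set is also a neighbourhood of $(1,0)$. The intervals (6) would then overlap for nearby parameters and be disjoint for distant ones. This is impossible, because one can walk around a compact set in a half-plane but not around an interval on a line. So ties are transitive. The set above is then a relatively compact subgroup of the affine group, hence trivial, which gives the last statement.

Conversely, under (b), Lemma 7 selects one optimal majorant for each class of tied distributions in a Borel way. Labelling these majorants by real numbers gives the loss function. $\square$

The disjointness of the intervals (6) conflicts with most properties that one would ask of an estimator. Condition (ii) below already recovers the coherent case of Theorem 2 of Embrechts et al. (2021).

**Theorem 2.** *Let $\mathcal X$ be a linear space with $\mathcal L^\infty\subset\mathcal X\subset\mathcal L^1$, and let $(\mathcal S,\mathcal R)$ be a Bayes pair with loss function $L$ and coherent $\mathcal R$. Fix a bounded $Y$ with a continuous distribution. Each of the following conditions implies that $\mathcal R$ is an ES/$\mathbb E$-mixture:*

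*(i) $\mathcal S(aY+b)\cap\mathcal S(Y)\ne\emptyset$ for some $(a,b)\ne(1,0)$ with $a>0$;*

*(ii) $\mathcal S(Y+b)=\mathcal S(Y)+b$ for all $b\in\mathbb R$;*

*(iii) $\mathcal S(aX)=a\,\mathcal S(X)$ for all $a>0$ and $X\in\mathcal L^\infty$;*

*(iv) one can choose $s(a,b)\in\mathcal S(aY+b)$ so that $b\mapsto s(a,b)$ is continuous for each $a>0$;*

*(v) $x\mapsto L(x,y)$ is lower semicontinuous for each $y\in\mathbb R$.*

*If one of them holds and $\mathcal R$ is lower semicontinuous under almost sure convergence, then $\mathcal R=\mathrm{ES}_\alpha$ for some $\alpha\in(0,1)$.*

*Proof.* By Lemma 1 and (3), it suffices to identify $\mathcal R$ on $\mathcal L^\infty$. Suppose that it is not an ES/$\mathbb E$-mixture there. By Theorem 1, the intervals (6) are pairwise disjoint, which contradicts (i).

Under (ii), the intervals $\mathcal S(Y+b)$ cover $\mathbb R$, so one of them meets $\mathcal S(2Y)$.

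Under (iii), choose $x_b\in\mathcal S(Y+b)$ for $b=1,2,3,4$. Two of these numbers have the same sign (positive, negative or zero), so $x_{b'}=ax_b$ for some $b\ne b'$ and $a>0$. Then $\mathcal S(aY+ab)$ meets $\mathcal S(Y+b')$.

Under (iv), the ranges of the maps $s(a,\cdot)$ are uncountably many disjoint intervals of positive length, which is impossible.

Under (v), take $Y$ uniform on $[0,1]$, and let $f_{a,b}$ be the density of $aY+b$. Suppose that $(a_n,b_n,x_n)\to(a,b,x)$ with $a>0$ and $x_n\in\mathcal S(a_nY+b_n)$. We have $L(x_n,y)\ge\mathcal R(y)=y$ and $f_{a_n,b_n}\to f_{a,b}$ almost everywhere. By Fatou's lemma,

$$\int(L(x,y)-y)f_{a,b}(y)\,\mathrm dy\le\liminf_n\int(L(x_n,y)-y)f_{a_n,b_n}(y)\,\mathrm dy=a\,(\mathcal R(Y)-\mathbb E[Y]).$$

Hence $x\in\mathcal S(aY+b)$, and the correspondence (6) has a closed graph. The sets $\{(a,b):\mathcal S(aY+b)\cap[-m,m]\ne\emptyset\}$, $m\in\mathbb N$, are therefore closed in the half-plane and cover it. By Baire's theorem, one of them contains a nondegenerate compact rectangle $A\times B$.

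For $a\in A$, the compact set $\{(b,x)\in B\times[-m,m]:x\in\mathcal S(aY+b)\}$ projects onto $B$ with connected fibres, so it is connected. Its projection on the $x$-axis is an interval of positive length. These intervals are disjoint for different $a$, which is again impossible.

For the last statement, let $U$ be uniform on $[0,1]$. The sequence $X_n=-n\mathbb 1_{\{U\le1/n\}}$ tends to $0$ almost surely, and $\mathrm{ES}^\lambda_\alpha(X_n)=\lambda-1$ for large $n$. Lower semicontinuity forces $\lambda=1$. $\square$

The next examples show that class (b) is large, and that monotonicity of $\mathcal S$ cannot be added to the list in Theorem 2.

**Example 1.** The mean-Gini risk measure

$$\mathcal G(F)=\int y\,\mathrm dF(y)+\int F(t)(1-F(t))\,\mathrm dt=\int_0^1\mathrm{ES}_\alpha(F)\,2(1-\alpha)\,\mathrm d\alpha$$

is coherent, strictly concave on $\mathcal M$, and at most $\mathrm{ES}_{1/2}$. Each distribution is tied only with itself, so (b) holds.

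For an explicit pair, enumerate $\mathbb Q\times(\mathbb Q\cap(0,1))$ as $(q_n,r_n)$ and put $s(F)=\sum_n3^{-n}\mathbb 1_{\{F(q_n)<r_n\}}$. This map is Borel and injective, so its range and its inverse are Borel. Using the continuous ranked probability score, define

$$L(s(G),y)=y+\int\big(G(t)-\mathbb 1_{\{y\le t\}}\big)^2\,\mathrm dt,$$

and let $L(x,y)=y+|y|+1$ for $x$ outside the range of $s$. The expectation of $L(s(G),\cdot)$ under $F$ is $\mathcal G(F)+\int(F-G)^2\,\mathrm dt$. Thus $(s,\mathcal G)$ is a Bayes pair, and $X\le Y$ implies $s(X)\le s(Y)$.

**Example 2.** If $\mathcal R$ is as in Proposition 2 and $\epsilon\in(0,1)$, then $(1-\epsilon)\mathcal R+\epsilon\mathcal G$ is strictly concave on $\mathcal M$ and satisfies (b). So every risk measure in Proposition 2 is a pointwise limit of members of class (b), although it need not itself belong to a Bayes pair. For instance, $\frac12\mathrm{ES}_\alpha+\frac12\mathrm{ES}_\beta$ with $0<\alpha<\beta<1$, which is Example 2 of Embrechts et al. (2021), belongs to no Bayes pair of dimension one, by Theorem 3 below.

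## 4 Multi-dimensional Bayes estimators

We now allow any dimension and consider law-invariant coherent Choquet risk measures. On $\mathcal L^\infty$, coherence is automatic for a Choquet risk measure in a Bayes pair, since it follows from mixture concavity (Wang et al. (2020, Theorem 3)).

By Proposition 2, only ES-dominated risk measures can occur. By Kusuoka's representation (Föllmer and Schied (2016, Theorem 4.93)) and (3), these are the risk measures

$$\mathcal R_\mu=\int_{[0,1)}\mathrm{ES}_\alpha\,\mu(\mathrm d\alpha),\qquad\text{where }\int_{[0,1)}\frac{\mu(\mathrm d\alpha)}{1-\alpha}<\infty\tag{7}$$

and $\mu$ is a probability measure. Indeed, the last integral is the limit of $\mathcal R_\mu(\mathbb 1_A)/\mathbb P(A)$ as $\mathbb P(A)\downarrow0$. Conversely, if it is at most $K$ with $K>1$, then (2) gives $\mathcal R_\mu\le\mathrm{ES}_{1-1/K}$.

**Theorem 3.** *Let $\mathcal R_\mu$ be given by (7) on $\mathcal L^p$, $1\le p\le\infty$. Put $T=\operatorname{supp}(\mu)\cap(0,1)$, and let $k\in\{0,1,\dots,\infty\}$ be the number of isolated points of $T$. For an integer $d\ge1$, the risk measure $\mathcal R_\mu$ belongs to a Bayes pair of dimension $d$ with the stated property if and only if $d$ is at least the corresponding entry:*

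| Property of $\mathcal S$ | $T$ finite | $T$ infinite |
|---|---|---|
| (i) none beyond Definition 1 | $k$ | $k+1$ |
| (ii) translation invariance | $k$ | $k+2$ |
| (iii) a selection that is norm continuous on $\mathcal L^\infty$ | $k$ | $\infty$ |

The proof is in Appendix A.3.

*Remark 1.* For $d=1$, row (i) makes Theorem 1 explicit: $\mathcal R_\mu$ belongs to a Bayes pair if and only if $T$ is a singleton or has no isolated point. Row (ii) gives back the ES/$\mathbb E$-mixtures when $d=1$. It also shows that translation invariance no longer forces $T$ to be finite when $d\ge2$.

*Remark 2.* Row (iii) applies whenever the coordinates of $\mathcal S$ are real-valued monetary risk measures, since these are Lipschitz on $\mathcal L^\infty$. In that case $\mathcal R_\mu$ must be a mixture of the mean and at most $d$ Expected Shortfalls.

## 5 Concluding remarks

In dimension one, translation invariance of the estimator is far more than the characterization of ES requires. Without it, further coherent risk measures do appear, and Theorem 1 identifies all of them. None of the new ones is generated, with intervals of minimizers, by a lower semicontinuous loss. Their estimators act as codes rather than as location or scale parameters.

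Two questions are not settled here. For $d\ge2$ and convex sets of minimizers, our classification covers only Choquet risk measures; a general coherent risk measure can have more complicated ties. For convex risk measures without positive homogeneity, only translations preserve ties in general, so the planar argument behind Theorem 1 does not apply.

## A Lemmas and proofs

### A.1 Convex majorants and the proof of Proposition 2

**Lemma 1.** *Let $\mathcal X$ be a linear space with $\mathcal L^\infty\subset\mathcal X\subset\mathcal L^1$. A coherent risk measure generated by a loss function is ES-dominated.*

*Proof.* Take $x_0\in\mathcal S(0)$, and put $\ell=L(x_0,\cdot)$ and $K=\max\{\ell(1),2\}$. Since $\ell(0)=\mathcal R(0)=0$, we have $\mathcal R(\mathbb 1_A)\le K\,\mathbb P(A)$ for every event $A$. Sublinearity gives $\mathcal R(X)\le K\,\mathbb E[X]$ for simple $X\ge0$, and uniform approximation extends this to bounded $X\ge0$. For bounded $X$ and $t\in\mathbb R$, it follows that $\mathcal R(X)\le t+K\,\mathbb E[(X-t)_+]$. By (2), $\mathcal R\le\mathrm{ES}_{1-1/K}$ on $\mathcal L^\infty$.

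For $X\in\mathcal X$, put $X_n=X\mathbb 1_{\{|X|\le n\}}$. Then

$$|\mathcal R(X)-\mathcal R(X_n)|\le\max_\pm\mathcal R(\pm(X-X_n))\le\max_\pm\mathbb E\big[\ell(\pm X)\mathbb 1_{\{|X|>n\}}\big]\to0,$$

so the bound extends to $\mathcal X$. $\square$

In Lemmas 2–7, $\mathcal X=\mathcal L^p$, and $\mathcal R$ is law invariant, coherent and ES-dominated, with $K$ as in (3). By (3) and the Hahn–Banach theorem,

$$\mathcal R(X)=\max_{Z\in\mathcal Q}\mathbb E[ZX],\qquad\mathcal Q=\{Z\in\mathcal L^\infty:\mathbb E[ZX]\le\mathcal R(X)\text{ for all }X\in\mathcal X\}.$$

Every $Z\in\mathcal Q$ satisfies $0\le Z\le K$ and $\mathbb E[Z]=1$. Let $[z_-,z_+]$ be the smallest closed interval in which every $Z\in\mathcal Q$ lies almost surely.

**Lemma 2.** *If some $Z\in\mathcal Q$ takes only the values $z_-$ and $z_+$, then $\mathcal R$ is an ES/$\mathbb E$-mixture.*

*Proof.* If $z_-=1$ or $z_+=1$, then $\mathcal Q=\{1\}$ and $\mathcal R=\mathbb E$. Otherwise put $\alpha=\mathbb P(Z=z_-)\in(0,1)$ and $\lambda=1-z_-$, so that $z_+-z_-=\lambda/(1-\alpha)$. For $Z'\in\mathcal Q$ and $t\in\mathbb R$,

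$$\mathbb E[Z'X]=z_-\mathbb E[X]+\lambda t+\mathbb E[(Z'-z_-)(X-t)]\le(1-\lambda)\mathbb E[X]+\lambda\,\mathbb E[L_\alpha(t,X)].$$

Hence $\mathcal R\le\mathrm{ES}^\lambda_\alpha$. Conversely, take a uniform $U$ with $\{Z=z_+\}=\{U>\alpha\}$ almost surely, and put $X'=\mathrm{VaR}^-_U(X)$. Then $\mathcal R(X)=\mathcal R(X')\ge\mathbb E[ZX']=\mathrm{ES}^\lambda_\alpha(X)$. $\square$

Let $\mathcal K$ be the set of convex majorants whose slopes all lie in $[z_-,z_+]$.

**Lemma 3.** *(i) Every majorant dominates pointwise a member of $\mathcal K$.*

*(ii) The slopes of each $\ell\in\mathcal K$ tend to $z_-$ at $-\infty$ and to $z_+$ at $+\infty$.*

*(iii) If $\ell\in\mathcal K$ is optimal for $X$, and $Z\in\mathcal Q$ satisfies $\mathbb E[ZX]=\mathcal R(X)$, then $Z\in\partial\ell(X)$ almost surely.*

*Proof.* Let $\ell$ be any majorant, and let $\ell^*(z)=\sup_y\{zy-\ell(y)\}\ge-\ell(0)$ be its conjugate. We claim that

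$$\mathbb E[\ell^*(Z)]\le0,\qquad Z\in\mathcal Q.\tag{8}$$

Choose points $(y_i,\ell(y_i))$, $i\in\mathbb N$, dense in the graph of $\ell$. Let $X_n$ be the first of $y_1,\dots,y_n$ that maximizes $Zy_i-\ell(y_i)$. Then $ZX_n-\ell(X_n)$ is bounded, has nonpositive expectation, and increases to $\ell^*(Z)$. Monotone convergence proves (8).

For (i), put $\hat\ell(y)=\sup_{z\in[z_-,z_+]}\{zy-\ell^*(z)\}$. This function is at most $\ell$, is finite by (8), and is convex with slopes in $[z_-,z_+]$. By (8), $\mathbb E[\hat\ell(X)]\ge\mathbb E[ZX]$ for all $Z\in\mathcal Q$. Thus $\hat\ell\in\mathcal K$.

For (ii), $\ell^*$ is infinite outside the closed interval between the two limiting slopes of $\ell$. By (8), that interval contains $[z_-,z_+]$.

For (iii), the variable $\ell(X)+\ell^*(Z)-ZX$ is nonnegative and has nonpositive expectation, so it vanishes almost surely. $\square$

Members of $\mathcal K$ are $K$-Lipschitz. By dominated convergence, $\mathcal K$ is closed under locally uniform convergence, and so it is a Polish space for that topology. Let $\mathcal M_n$ be the set of distributions of the variables with $\|X\|_p\le n$. It is compact in the weak topology. Put

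$$O=\{(\ell,F)\in\mathcal K\times\mathcal M:\ell\text{ is optimal for }F\},\qquad O_n=O\cap(\mathcal K\times\mathcal M_n),$$

and $O(F)=\{\ell:(\ell,F)\in O\}$.

**Lemma 4.** *If $\mathcal R$ is mixture concave, then $\mathcal K$ is a supporting family and each $O_n$ is compact. In particular, each $O(F)$ is nonempty and compact.*

*Proof.* Fix $F\in\mathcal M$. The quantile coupling and (3) give $|\mathcal R(G)-\mathcal R(G')|\le K\int|G-G'|\,\mathrm dt$ for $G,G'\in\mathcal M$. Therefore

$$\Phi(u)=\sup_{G\in\mathcal M}\Big\{\mathcal R(G)-K\int|u-(F-G)|\,\mathrm dt\Big\}$$

is a finite, concave, Lipschitz function on $L^1(\mathbb R)$ with $\Phi(F-G)=\mathcal R(G)$. It has a supergradient $w\in L^\infty(\mathbb R)$ at $0$. Let $\ell$ be the primitive of $w$ with $\int\ell\,\mathrm dF=\mathcal R(F)$. By Fubini's theorem,

$$\int\ell\,\mathrm dG=\mathcal R(F)+\int w\,(F-G)\,\mathrm dt\ge\mathcal R(G),\qquad G\in\mathcal M.$$

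So $\ell$ is a majorant optimal for $F$, and Lemma 3(i) gives one in $\mathcal K$.

If $(\ell,F)\in O_n$, then $0\le\ell(0)\le\mathcal R(F)+Kn\le2Kn$. By the Arzelà–Ascoli theorem, $O_n$ is relatively compact. To see that it is closed, let $(\ell_j,F_j)\in O_n$ converge to $(\ell,F)$. Take $\ell'\in O(F)$, and put $f_j=\ell_j-\ell'$ and $f=\ell-\ell'$.

Given $\epsilon>0$, Lemma 3(ii) provides $t>1$ such that the chords of $\ell$ and $\ell'$ have slope above $z_+-\epsilon$ on $[t-1,t]$ and below $z_-+\epsilon$ on $[-t,1-t]$. The same then holds for $\ell_j$ with $j$ large. By convexity, $f_j$ and $f$ are $\epsilon$-Lipschitz on $[t,\infty)$ and on $(-\infty,-t]$.

Let $\tau$ be the projection of $\mathbb R$ onto $[-t,t]$. Then $f_j\circ\tau$ converges uniformly to the bounded continuous function $f\circ\tau$. Also, $|f_j(y)-f_j(\tau(y))|$ and $|f(y)-f(\tau(y))|$ are at most $\epsilon|y|$. Hence

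$$\limsup_j\Big|\int f_j\,\mathrm dF_j-\int f\,\mathrm dF\Big|\le2\epsilon n .$$

Since $\int f_j\,\mathrm dF_j\le0$ and $\epsilon$ is arbitrary, $\int f\,\mathrm dF\le0$. This says that $\ell$ is optimal for $F$. $\square$

Fix a Borel injection $\iota:\mathcal K\to\mathbb R$. For a Borel set $\mathcal B\subset\mathcal K$, the Lusin–Souslin theorem (Kechris (1995, Section 15.A)) shows that $\iota(\mathcal B)$ is Borel and that $\iota^{-1}$ is Borel on it. Hence

$$L_{\mathcal B}(x,y)=\begin{cases}\ell(y),&x=\iota(\ell),\ \ell\in\mathcal B,\\ Ky_++1,&x\notin\iota(\mathcal B),\end{cases}\tag{9}$$

is a loss function. Each $L_{\mathcal B}(x,\cdot)$ is a majorant, and it is optimal for $F$ exactly when $x\in\iota(\mathcal B\cap O(F))$.

*Proof of Proposition 2.* Necessity follows from Proposition 1 and Lemma 1. Conversely, by Lemma 4, $L_{\mathcal K}$ generates $\mathcal R$. So does

$$L((x_1,x_2),y)=x_1+L_{\mathcal K}(x_2-x_1,\,y-x_1).$$

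Its estimator is translation invariant, because $L(x+c\mathbf 1,y+c)=L(x,y)+c$. $\square$

### A.2 Proof of Theorem 1

**Lemma 5.** *Suppose that $\mathcal R$ is mixture concave and is not an ES/$\mathbb E$-mixture. If $Y\in\mathcal X$ has a continuous distribution, then there is $M\ge1$ such that, for all $a>0$ and $b\in\mathbb R$,*

$$Y\sim aY+b\quad\Longrightarrow\quad1/M\le a\le M\ \text{ and }\ |b|\le M.$$

*Proof.* By (4), $Y\sim aY+b$ implies $Y\sim(Y-b)/a$. It therefore suffices to bound $a+|b|$.

Suppose that $Y\sim Y_n:=a_nY+b_n$ and $c_n:=a_n+|b_n|\to\infty$. Along a subsequence, $(a_n,b_n)/c_n\to(a,b)\ne(0,0)$. As $Y$ has no atoms, $aY+b\ne0$ almost surely. Thus $Y_n(\omega)$ tends to $+\infty$ or to $-\infty$ for almost every $\omega$.

By Proposition 1 and Lemma 4, some $\ell_n\in\mathcal K$ is optimal for both $Y$ and $Y_n$. Along a further subsequence, $\ell_n\to\ell\in\mathcal K$.

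Choose $Z\in\mathcal Q$ with $\mathbb E[ZY]=\mathcal R(Y)$. Then also $\mathbb E[ZY_n]=\mathcal R(Y_n)$. By Lemma 3(iii), $Z\in\partial\ell_n(Y)\cap\partial\ell_n(Y_n)$ almost surely. So, for almost every $\omega$, each $\ell_n$ is affine with slope $Z(\omega)$ between $Y(\omega)$ and $Y_n(\omega)$. In the limit, $\ell$ is affine with slope $Z(\omega)$ on a half-line. Lemma 3(ii) gives $Z\in\{z_-,z_+\}$ almost surely, and Lemma 2 yields a contradiction. $\square$

The second step of the next proof is the argument by which an interval graph contains no asteroidal triple (Lekkerkerker and Boland (1962)).

**Lemma 6.** *If $(\mathcal S,\mathcal R)$ is a Bayes pair of dimension one and $\mathcal R$ is not an ES/$\mathbb E$-mixture, then $\mathcal R$ has transitive ties.*

*Proof.* Suppose that $X_1\sim X\sim X_2$ but $X_1\not\sim X_2$.

1. We construct a $Y$ with a continuous distribution that is tied with all its nearby location-scale transforms.

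   By (4) and (5), the interval $\mathcal S(aX+b)$ meets the two disjoint sets $\mathcal S(aX_1+b)$ and $\mathcal S(aX_2+b)$. So it contains a rational number, for every $a>0$ and $b\in\mathbb R$. For $r\in\mathbb Q$, take $\ell_r\in\mathcal K$ with $\ell_r\le L(r,\cdot)$, and put

   $$D_r=\{(a,b):a>0,\ \mathbb E[\ell_r(aX+b)]-a\mathcal R(X)-b=0\}.$$

   These countably many sets cover the half-plane. Each is convex, as the zero set of a nonnegative convex function. One of them has positive area, and hence an interior point $(a_0,b_0)$.

   Replace $X$ by $a_0X+b_0$. There are then $\ell\in\mathcal K$ and $\delta\in(0,1)$ such that $\ell$ is optimal for $aX+b$ whenever $|a-1|\le\delta$ and $|b|\le3\delta$. Passing to a copy of $X$, take $V$ uniform on $[-\delta,\delta]$ and independent of $X$. The variable $Y=X+V$ has a continuous distribution.

   If $|a-1|,|b|,|v|\le\delta$, then $\mathbb E[\ell(aX+av+b)]\le\mathbb E[\ell'(aX+av+b)]$ for all $\ell'\in\mathcal K$. Averaging over $v$ shows that $\ell$ is optimal for $aY+b$. By Proposition 1,

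   $$Y\sim aY+b\qquad\text{whenever }|a-1|\le\delta\text{ and }|b|\le\delta.\tag{10}$$

2. Write $I(a,b)=\mathcal S(aY+b)$. By (4) and (5),

   $$I(a,b)\cap I(a',b')\ne\emptyset\iff Y\sim\frac{a'}aY+\frac{b'-b}a.\tag{11}$$

   Take $M$ from Lemma 5, and put $b_j=j(M+1)$ for $j=1,2,3$. The three intervals $I(1,b_j)$ are pairwise disjoint. Label them by $i,j,m$ so that $I(1,b_j)$ lies between $I(1,b_i)$ and $I(1,b_m)$.

   Consider the polygonal path through $(1,b_i)$, $(M+1,b_i)$, $(M+1,b_m)$ and $(1,b_m)$. Every point $(a,b)$ on it has $a>M$ or $|b-b_j|>M$. By (11) and Lemma 5, $I(a,b)$ is disjoint from $I(1,b_j)$.

   By (10) and (11), a sufficiently fine subdivision of the path gives a finite chain of intervals from $I(1,b_i)$ to $I(1,b_m)$ in which consecutive members meet. Their union is an interval, so it contains $I(1,b_j)$. This is a contradiction. $\square$

For the converse we use a result from descriptive set theory (Kechris (1995, Theorems 28.8 and 12.13)). Let $B$ be a standard Borel space and $W$ a Polish space. If a Borel set $E\subset B\times W$ has nonempty compact sections $E_x$, then there is a Borel map $\sigma:B\to W$ such that $\sigma(x)\in E_x$ and $\sigma(x)$ depends only on the set $E_x$.

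**Lemma 7.** *If $\mathcal R$ is mixture concave and has transitive ties, then some Borel set $\mathcal B\subset\mathcal K$ meets every $O(F)$ in exactly one point.*

*Proof.* For an equivalence class $C$ of $\sim$, put $\mathcal K_C=\bigcap_{F\in C}O(F)$. If $F,G\in C$ and $H=(F+G)/2$, then Proposition 1 gives $O(H)=O(F)\cap O(G)\ne\emptyset$, and hence $H\in C$. By induction, the compact sets $O(F)$, $F\in C$, have the finite intersection property. So $\mathcal K_C$ is nonempty and compact. By Proposition 1, its members are optimal for no distribution outside $C$.

We claim that $\mathcal K^\circ=\bigcup_C\mathcal K_C$ is Borel. The projection $\Pi$ of $O$ on $\mathcal K$ is $\sigma$-compact by Lemma 4. Moreover, $\ell\in\Pi\setminus\mathcal K^\circ$ if and only if there are $n$, $\ell'$, $F$ and $G$ with

$$(\ell,F),\ (\ell',F),\ (\ell',G)\in O_n\qquad\text{and}\qquad(\ell,G)\notin O_n.$$

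For each $n$, these conditions define a relatively open subset of a compact metrizable space, which is $\sigma$-compact. Hence $\Pi\setminus\mathcal K^\circ$ is $\sigma$-compact, and the claim follows.

The set of pairs $(\ell,\ell')$ lying in a common $O(F)$ is also $\sigma$-compact. Its intersection $E$ with $\mathcal K^\circ\times\mathcal K^\circ$ is therefore Borel, and $E_\ell=\mathcal K_C$ for $\ell\in\mathcal K_C$. With $\sigma$ as above, the Borel set $\mathcal B=\{\ell\in\mathcal K^\circ:\sigma(\ell)=\ell\}$ contains exactly one member of each $\mathcal K_C$. For $F\in C$, this is the only member of $\mathcal B$ that is optimal for $F$. $\square$

*Proof of Theorem 1.* If $\mathcal R$ belongs to a Bayes pair, then it is mixture concave and ES-dominated by Proposition 2. By Lemma 6, (a) or (b) holds. If the estimator is single-valued, then ties are transitive by (5), so (b) holds.

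Under (b), Lemma 7 and (9) give a Bayes pair with a single-valued estimator. The mean satisfies (b), since all distributions are tied for it. For $\lambda>0$, the loss $\lambda L_\alpha(x,y)+(1-\lambda)y$ generates the Bayes pair $(\mathrm{VaR}_\alpha,\mathrm{ES}^\lambda_\alpha)$. Here $\alpha\delta_0+(1-\alpha)\delta_1$ is tied with $\delta_0$ and with $\delta_1$, which are not tied with each other. So (b) fails for $\lambda>0$.

Finally, let $(\mathcal S,\mathcal R)$ be a Bayes pair for which (a) fails, and let $Y$ have a continuous distribution. Suppose that $Y\sim g(Y)$, where $g(y)=ay+b$ and $a>0$. By (4) and transitivity, $Y\sim g^n(Y)$ for every iterate $g^n$. Lemma 5 gives $1/M\le a^n\le M$ for all $n$, so $a=1$. It then gives $n|b|\le M$ for all $n$, so $b=0$. By (4) and (5), the intervals (6) are pairwise disjoint. $\square$

### A.3 Proof of Theorem 3

**Lemma 8.** *Let $C$ and $C_j^\pm$, $j=1,\dots,m$, be convex subsets of a Euclidean space. Suppose that $C_j^+\cap C_j^-=\emptyset$ for each $j$, and that $C\cap\bigcap_jC_j^{\epsilon_j}\ne\emptyset$ for each $\epsilon\in\{+,-\}^m$. Then $\dim C\ge m$.*

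*Proof.* We may assume $m\ge1$. Choose a point $x_\epsilon$ in each of these intersections. For each $j$, the convex hulls of $\{x_\epsilon:\epsilon_j=+\}$ and $\{x_\epsilon:\epsilon_j=-\}$ are disjoint polytopes. So there is an affine function $f_j$ with $\epsilon_jf_j(x_\epsilon)>0$ for all $\epsilon$. The image of $C$ under $(f_1,\dots,f_m)$ meets every open orthant of $\mathbb R^m$.

No hyperplane does so. Indeed, write it as $\{v:c\cdot v=t\}$ with $c\ne0$ and $t\le0$; it misses any open orthant whose signs satisfy $\epsilon_jc_j\ge0$ for all $j$. Hence the image, and therefore $C$, has dimension at least $m$. $\square$

*Proof of Theorem 3.* The quantity $J$ for $\mathcal R_\mu$ is the $\mu$-integral of the same quantity for $\mathrm{ES}_\alpha$. The integrand is nonnegative, continuous in $\alpha\in[0,1)$, and zero at $\alpha=0$. Applying Proposition 1 to (2), we get for $\mathcal R_\mu$

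$$J(F_1,\dots,F_m)=0\iff\bigcap_i\mathrm{VaR}_\alpha(F_i)\ne\emptyset\ \text{ for all }\alpha\in T.\tag{12}$$

The same reasoning shows that the set of levels at which two given distributions have a common quantile is closed in $(0,1)$.

Let $P$ be the set of non-isolated points of $T$. If $T$ is infinite and $k<\infty$, then $P$ is nonempty, is closed in $(0,1)$, and has no isolated point. By Baire's theorem, every neighbourhood of a point of $P$ then contains uncountably many points of $P$. Below, $U$ is uniform on $[0,1]$.

1. *The bound $d\ge k$.* Let $(\mathcal S,\mathcal R_\mu)$ be a Bayes pair of dimension $d$, and let $\alpha_1<\dots<\alpha_m$ be isolated points of $T$. Choose $\eta>0$ such that the intervals $[\alpha_j-\eta,\alpha_j+\eta]$ are disjoint, lie in $(0,1)$, and contain no other point of $T$. Put

   $$X_0=U+\sum_{j=1}^m\mathbb 1_{\{U>\alpha_j\}},$$

   and obtain $X_j^\pm$ by replacing the $j$th indicator with $\mathbb 1_{\{U>\alpha_j\mp\eta\}}$.

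   At each level in $T\setminus\{\alpha_j\}$, the variables $X_j^\pm$ have the same quantiles as $X_0$. At level $\alpha_j$, the quantiles of $X_0$ form an interval of length one, and its two endpoints are the unique quantiles of $X_j^-$ and $X_j^+$.

   By (12) and Proposition 1, Lemma 8 applies to $C=\mathcal S(aX_0)$ and $C_j^\pm=\mathcal S(aX_j^\pm)$, for each $a>0$. Thus $d\ge\dim\mathcal S(aX_0)\ge m$, and so $d\ge k$.

2. *Infinite $T$ in rows (i) and (ii).* Let $T$ be infinite and $k<\infty$, and take $m=k$ in Step 1. At each level in $P$, the quantile of $X_0$ is unique, and it is strictly increasing in the level. By (12), $aX_0\sim a'X_0+c$ forces $a=a'$ and $c=0$.

   The sets $\mathcal S(aX_0)$, $a>0$, are therefore uncountably many disjoint nonempty convex sets of dimension at least $k$. They cannot all lie in $\mathbb R^k$, where each would have an interior point. Hence $d\ge k+1$.

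   If $\mathcal S$ is translation invariant, let $\pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The sets $\pi\mathcal S(X)$ and $\pi\mathcal S(Y)$ meet if and only if $X\sim Y+c$ for some $c$. A tie $aX_j^+\sim aX_j^-+c$ would force $c=0$ at the levels in $P$, and would then fail at level $\alpha_j$. So Lemma 8 also applies to the projected sets. The sets $\pi\mathcal S(aX_0)$ are pairwise disjoint and have dimension at least $k$. As before, $d-1\ge k+1$.

3. *The lower bound in row (iii).* Suppose that $T$ contains distinct points $\beta_0,\dots,\beta_d$. Choose $1$-Lipschitz functions $\psi_j$ with disjoint supports in $(0,1)$ and $\psi_j(\beta_j)>0$. For $t\in(-1,1)^{d+1}$, put $X_t=U+\sum_jt_j\psi_j(U)$. The unique $\beta_j$-quantile of $X_t$ is $\beta_j+t_j\psi_j(\beta_j)$. By (12) and (5), the sets $\mathcal S(X_t)$ are pairwise disjoint. A continuous selection would give a continuous injection of $(-1,1)^{d+1}$ into $\mathbb R^d$, contrary to invariance of domain. Thus $T$ has at most $d$ points.

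4. *Construction for finite $T$.* Adding $(x_{d+1}-x_d)^2$ to a loss function raises the dimension by one and preserves each property in the table. So it suffices to attain the smallest admissible dimension. If $T$ is empty, take $L(x,y)=y$ and $d=1$. If $T=\{\alpha_1,\dots,\alpha_k\}$, take

   $$L(x,y)=\mu(\{0\})\,y+\sum_{j=1}^k\mu(\{\alpha_j\})\,L_{\alpha_j}(x_j,y).$$

   Its estimator $\prod_j\mathrm{VaR}_{\alpha_j}$ is translation invariant, and the lower corner is a Lipschitz selection.

5. *Construction for infinite $T$ in row (i).* Let $k<\infty$. Write $\mu=\sum_{j\le k}\mu(\{\alpha_j\})\delta_{\alpha_j}+\theta\nu$, where the $\alpha_j$ are the isolated points of $T$, $\theta>0$, and $\nu$ is a probability measure with $\operatorname{supp}(\nu)\cap(0,1)=P$.

   The ties of $\mathcal R_\nu$ are transitive. To see this, let $G_1\sim F\sim G_2$. The distribution $F$ has a unique quantile at all but countably many levels. By (12), $G_1$ and $G_2$ share a quantile at a dense set of levels in $P$, and by closedness at all of them. Thus $G_1\sim G_2$.

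   Take $\mathcal B$ from Lemma 7 for $\mathcal R_\nu$. The loss

   $$\sum_{j\le k}\mu(\{\alpha_j\})L_{\alpha_j}(x_j,y)+\theta L_{\mathcal B}(x_{k+1},y)\tag{13}$$

   generates $\mathcal R_\mu$, and its sets of minimizers are products of closed intervals in $\mathbb R^{k+1}$.

6. *Construction for infinite $T$ in row (ii).* Since $P$ is uncountable, some $\beta\in P$ is the limit of a strictly increasing sequence in $P$. Put $q=\mathrm{VaR}^-_\beta$. If $F$ and $G$ are tied for $\mathcal R_\nu$, then $\mathrm{VaR}^-_\alpha(F)\le\mathrm{VaR}^+_\alpha(G)\le q(G)$ for all $\alpha\in P$ below $\beta$. Left continuity of $\alpha\mapsto\mathrm{VaR}^-_\alpha(F)$ and symmetry give $q(F)=q(G)$.

   The sets $\{F:q(F)\le t\}=\{F:F(t)\ge\beta\}$ are weakly closed, so $\{F\in\mathcal M_n:q(F)\ne0\}$ is $\sigma$-compact. By Lemma 4, the set of members of $\mathcal K$ that are optimal for some $F$ with $q(F)\ne0$ is $\sigma$-compact as well. Remove this set from $\mathcal B$ to obtain a Borel set $\mathcal B_0$. Then $\mathcal B_0$ meets $O(F)$ in exactly one point if $q(F)=0$, and in no point otherwise.

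   Consequently,

   $$L'((u,v),y)=u+L_{\mathcal B_0}(v-u,\,y-u)$$

   satisfies $\mathbb E[L'((u,v),X)]\ge\mathcal R_\nu(X)$, with equality at exactly one point $(u,v)$, which has $u=q(X)$. This minimizer is translation invariant, since $L'((u+c,v+c),y+c)=L'((u,v),y)+c$. Replacing $L_{\mathcal B}$ by $L'$ in (13) gives a Bayes pair of dimension $k+2$ with a translation-invariant estimator. $\square$
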